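\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\def\dto{\stackrel{d}{\to}}
\def\hh{\mathbf{h}}
\def\rr{\mathbf{r}}
\def\uu{\mathbf{u}}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bI{\mathbf{I}}
\def\YY{\mathbf{Y}}
\def\ZZ{\mathbf{Z}}
\def\zero{\mathbf{0}}
\def\cB{\mathcal{B}}
\def\cV{\mathcal{V}}
\def\sN{\mathsf{N}}
\def\ttheta{\boldsymbol{\theta}}
\def\nnu{\boldsymbol{\nu}}
\def\pphi{\boldsymbol{\varphi}}
\def\DDelta{\mathbf{\Delta}}
\def\OOmega{\mathbf{\Omega}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Root-$N$ Consistency of Bias-Corrected Two-Stage Estimators:\\
A Short, Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biased two-stage estimator, such as factor score regression, can be corrected by finding the parameter values at which its expectation matches its observed value. \citet{Liu2026a} proved that the corrected estimator is $\sqrt{n}$-consistent and asymptotically normal. Existing proofs rely on the Implicit Function Theorem and the Delta method, or on the general theory of estimating equations. We give a short proof that needs none of these results. The linearized correction equation has an explicit solution with the desired limiting distribution. A single inequality shows that the best fit to the original equation is close to that solution, is exact, and is locally unique. No inverse function is differentiated, no fixed point theorem is used, and neither consistency nor the rate of convergence requires a separate argument. The proof also covers expectations that vary with the sample size.

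\medskip
\noindent\emph{Keywords:} two-stage estimation, factor score regression, bias correction, indirect inference, asymptotic theory
\end{abstract}

\section{Introduction}

Researchers who study unobservable constructs often fit their models in two stages. In \emph{factor score regression} (FSR), a measurement model is used to score each respondent, and the scores then stand in for the latent variables in a regression. The procedure is convenient, but error in the scores generally produces a bias that persists in large samples \citep[e.g.,][]{SkrondalLaake2001}.

Building on \citet{LeungWang1998}, \citet{Liu2026a} proposed a remedy for general parametric models: report the parameter values under which the naive estimator would, on average, equal the value observed. This is a form of \emph{indirect inference} \citep{Gourieroux1993}. Their main theoretical result, Proposition 1, states that the corrected estimator is $\sqrt{n}$-consistent and asymptotically normal, and gives its asymptotic covariance matrix (ACM).

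The difficulty in that result is that the estimator is defined by a nonlinear equation. One must show that a solution exists, that it is locally unique, and that it is nearly linear in the initial estimates. The available proofs obtain these facts from general theorems whose own proofs are considerably longer than the application. Here we obtain all three at once, by starting from the linear approximation and checking that an exact solution lies next to it. Apart from elementary calculus, we use only Slutsky's lemma and the fact that a continuous function on a closed ball attains its minimum.

We first fix the notation and review earlier arguments, including those from which we borrow. We then explain the idea with one parameter, prove the proposition in full, and add three remarks on its scope. A closing discussion compares the proof with its predecessors.

\section{Statistical Framework of Bias Correction}

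\subsection{The Bias-Corrected Two-Stage Estimator}

Write the model parameters as $\ttheta = (\nnu^\top, \pphi^\top)^\top$, with $q_0$ \emph{nuisance parameters} $\nnu$ and $q_1$ \emph{focal parameters} $\pphi$. An asterisk marks true values. From a sample $\YY_{1:n}$, the first stage produces $\hat\nnu = \hat\nnu(\YY_{1:n})$ and the second produces the possibly biased $\hat\pphi = \hat\pphi(\YY_{1:n}; \hat\nnu)$. With $\hh(\pphi; \nnu) = \mathbb{E}_{\nnu, \pphi}\,\hat\pphi(\YY_{1:n}; \nnu)$, the \emph{bias-corrected estimator} $\hat\pphi_{\rm BC} = \hh^{-1}(\hat\pphi; \hat\nnu)$ is the solution near $\pphi^*$ of
\begin{equation}
  \hh(\pphi; \hat\nnu) = \hat\pphi.
  \label{eq:bc}
\end{equation}
When there is no such solution, the estimator may be given any fixed value. Below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and all probabilities refer to the true model.

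\subsection{Existing Proofs and Related Arguments}

\citet{Liu2026a} represent the solution of Equation \ref{eq:bc} as a smooth function of $(\hat\nnu, \hat\pphi)$, find its Jacobian by implicit differentiation, and apply the Delta method. The smooth function is supplied by the Implicit Function Theorem. In the standard development, that theorem is deduced from the Inverse Function Theorem, which is in turn proved using the contraction principle \citep[Theorems 9.23, 9.24, and 9.28]{Rudin1976}.

A revised version of the paper \citep{Liu2026b} allows $\hh$ to depend on $n$, a setting in which the ordinary Delta method can fail \citep{Phillips2012}. The revised proof verifies the conditions of Theorems 2.9 and 2.11 of \citet{JacodSorensen2018}. That theory constructs a consistent root by a contraction argument on shrinking balls, together with measurable selection. It then treats the rate and the limiting distribution in separate theorems. \citet[Theorems 2.1 and 2.2]{Kuchibhotla2018}, following \citet{YuanJennrich1998}, gives a deterministic form of the contraction approach. His Theorem 2.1 locates a root near any point with a small residual, and is the closest earlier counterpart of the deterministic part of our proof.

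Two further ideas used below are classical. Comparing an estimator with the solution of a linearized problem is the device of \citet[Theorem 3.3]{PakesPollard1989}, who assume consistency and establish the $\sqrt{n}$ rate before making the comparison. Solving an equation by minimizing its residual is familiar from proofs of the Inverse Function Theorem (\citealp[Theorem 2-11]{Spivak1965}; \citealp[Theorem 2]{Ekeland2011}). Our contribution is to combine the two so that one bound does both jobs. The bound that gives the limiting distribution of the minimizer also keeps it away from the boundary, as the existence argument requires. None of the results reviewed here is invoked in the proof.

\subsection{A Direct Proof Strategy}

Suppose first that there is one focal parameter and no nuisance parameter. Replacing the curve $h$ by its tangent at $\varphi^*$ turns Equation \ref{eq:bc} into a linear equation, with solution $\tilde\varphi = \varphi^* + [\hat\varphi - h(\varphi^*)]/h'(\varphi^*)$. Being linear in $\hat\varphi$, this point is asymptotically normal. At $\tilde\varphi$, the curve misses the target $\hat\varphi$ only by the gap between curve and tangent, which is $o_p(n^{-1/2})$. Because its slope stays away from zero, the curve reaches the target within a horizontal distance of the same order.

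With several parameters, only the claim that the target is reached needs a new justification. We take the point with the smallest residual and observe that one further step would halve that residual. It must therefore be zero.

\begin{prop}[\citealp{Liu2026a}]
  \label{prop:bc}
  Assume that
  \begin{equation}
    \ZZ_n = \sqrt{n}\begin{bmatrix}
      \hat\nnu - \nnu^*\\
      \hat\pphi - \hh(\pphi^*; \nnu^*)
    \end{bmatrix}
    \dto \sN(\zero, \OOmega),
    \label{eq:clt}
  \end{equation}
  that $\hh$ is continuously differentiable in a neighborhood of $\ttheta^*$, and that $\bA = \nabla_{\pphi}\hh(\pphi^*; \nnu^*)$ is invertible. Put $\bB = \nabla_{\nnu}\hh(\pphi^*; \nnu^*)$ and $\DDelta = [-\bA^{-1}\bB : \bA^{-1}]$. Let $\cB$ be any sufficiently small closed ball centered at $\pphi^*$. Then, with probability tending to one, Equation \ref{eq:bc} has exactly one solution $\hat\pphi_{\rm BC}$ in $\cB$, and
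  \begin{equation}
    \sqrt{n}\,(\hat\pphi_{\rm BC} - \pphi^*) = \DDelta\ZZ_n + o_p(1)
    \dto \sN(\zero, \DDelta\OOmega\DDelta^\top).
    \label{eq:rootn}
  \end{equation}
\end{prop}

\begin{proof}
  Let $\cV$ and $\cB$ be the closed balls of radius $\rho$ around $\nnu^*$ and $\pphi^*$, with $\rho > 0$ so small that $\hh$ is continuously differentiable and $\|\bA^{-1}\nabla_{\pphi}\hh - \bI\| \le 1/2$ on $\cV\times\cB$. Define
  \[
    \rr(\pphi) = \bA^{-1}[\hh(\pphi; \hat\nnu) - \hat\pphi],
    \qquad
    \tilde\pphi = \pphi^* + n^{-1/2}\DDelta\ZZ_n.
  \]
  Both $\hat\nnu - \nnu^*$ and $\tilde\pphi - \pphi^*$ are $O_p(n^{-1/2})$. Discarding an event of vanishing probability, we may thus assume that $\hat\nnu\in\cV$ and $\tilde\pphi\in\cB$. By the choice of $\DDelta$,
  \[
    \hat\pphi = \hh(\pphi^*; \nnu^*) + \bB(\hat\nnu - \nnu^*) + \bA(\tilde\pphi - \pphi^*).
  \]
  Hence $\bA\rr(\tilde\pphi)$ is the first-order Taylor remainder of $\hh$ over an $O_p(n^{-1/2})$ increment from $\ttheta^*$, and
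  \begin{equation}
    \varepsilon_n = \|\rr(\tilde\pphi)\| = o_p(n^{-1/2}).
    \label{eq:small}
  \end{equation}
  In particular, we may also assume that $\|\tilde\pphi - \pphi^*\| + 5\varepsilon_n \le \rho$.

  For $\xx, \yy\in\cB$, integrating $\nabla\rr - \bI$ along the segment from $\yy$ to $\xx$ gives
  \begin{equation}
    \|\rr(\xx) - \rr(\yy) - (\xx - \yy)\| \le \tfrac12\|\xx - \yy\|.
    \label{eq:key}
  \end{equation}
  By the triangle inequality, $\|\xx - \yy\| \le 2\|\rr(\xx)\| + 2\|\rr(\yy)\|$. So $\rr$ has at most one zero in $\cB$, and a minimizer $\check\pphi$ of the continuous function $\|\rr\|$ over $\cB$ satisfies
  \begin{equation}
    \|\rr(\check\pphi)\| \le \varepsilon_n,
    \qquad
    \|\check\pphi - \tilde\pphi\| \le 4\varepsilon_n.
    \label{eq:close}
  \end{equation}
  The point $\xx = \check\pphi - \rr(\check\pphi)$ is then within $5\varepsilon_n$ of $\tilde\pphi$ and therefore lies in $\cB$. With $\yy = \check\pphi$, Equation \ref{eq:key} reads $\|\rr(\xx)\| \le \frac12\|\rr(\check\pphi)\|$, and minimality forces $\rr(\check\pphi) = \zero$. Thus $\check\pphi$ is the unique solution $\hat\pphi_{\rm BC}$. Equations \ref{eq:small} and \ref{eq:close} give $\hat\pphi_{\rm BC} = \tilde\pphi + o_p(n^{-1/2})$, and Equation \ref{eq:rootn} follows by Slutsky's lemma.
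\end{proof}

\begin{rem}
  The conclusion does not depend on how $\hh^{-1}$ is specified. Any consistent solution of Equation \ref{eq:bc}, including the one defined through an implicit function by \citet{Liu2026a}, lies in $\cB$ and so equals $\hat\pphi_{\rm BC}$ with probability tending to one. If $\hh(\cdot\,; \nnu)$ is globally one-to-one, the solution found above is the only one anywhere. Measurability is also immediate. Since Equation \ref{eq:key} holds for every value of $\hat\nnu$ in $\cV$, the continuous map $(\nnu, \pphi)\mapsto(\nnu, \hh(\pphi; \nnu))$ is one-to-one on the compact set $\cV\times\cB$. Its inverse is therefore continuous on its compact image, which makes $\hat\pphi_{\rm BC}$ a Borel function of $(\hat\nnu, \hat\pphi)$.
\end{rem}

\begin{rem}
  \label{rmk:n}
  The expectation of an estimator usually varies with $n$. Suppose that $\hh$ is replaced by $\hh_n$ in Equations \ref{eq:bc} and \ref{eq:clt}, that the $\hh_n$ are continuously differentiable on a common neighborhood of $\ttheta^*$ for large $n$, and that
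  \[
    \nabla_{\ttheta}\hh_n(\ttheta) \to [\bB : \bA]
    \quad\text{as } n\to\infty \text{ and } \ttheta\to\ttheta^* \text{ jointly},
  \]
  with $\bA$ invertible. This convergence holds when the Jacobians converge uniformly near $\ttheta^*$ to a continuous limit, as assumed by \citet{Liu2026b}. Proposition \ref{prop:bc} remains true, because its proof uses smoothness only through Equations \ref{eq:small} and \ref{eq:key}. For small $\rho$ and all large $n$, we have $\|\bA^{-1}\nabla_{\pphi}\hh_n - \bI\| \le 1/2$ on $\cV\times\cB$, which gives Equation \ref{eq:key}. With $\uu_n = (\hat\nnu^\top, \tilde\pphi^\top)^\top - \ttheta^*$, Equation \ref{eq:small} follows from
  \[
    \bA\rr(\tilde\pphi)
    = \int_0^1 \big\{\nabla_{\ttheta}\hh_n(\ttheta^* + t\uu_n) - [\bB : \bA]\big\}\,\uu_n\,dt
    = o_p(1)\,O_p(n^{-1/2}).
  \]
\end{rem}

\begin{rem}
  \label{rmk:approx}
  In practice, Equation \ref{eq:bc} is solved numerically. Suppose that the output $\bar\pphi$ lies in $\cB$ with probability tending to one and that $\hh(\bar\pphi; \hat\nnu) - \hat\pphi = o_p(n^{-1/2})$. Equation \ref{eq:key} then gives $\|\bar\pphi - \tilde\pphi\| \le 2\|\rr(\bar\pphi)\| + 2\varepsilon_n = o_p(n^{-1/2})$, so Equation \ref{eq:rootn} holds for $\bar\pphi$ as well.
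\end{rem}

\section{Discussion}

We have proved the main result of \citet{Liu2026a} with no added assumption, including the existence and local uniqueness of the estimator. The argument consists of one Taylor expansion (Equation \ref{eq:small}), one inequality (Equation \ref{eq:key}), and one minimization. On the page it is about as long as the original proof, but that length now includes the work formerly delegated to general theorems.

The saving has two sources. First, the Taylor expansion is applied to $\hh$, which is smooth by assumption, whereas the Delta method applies it to an inverse whose smoothness has to be proved. We therefore need not construct that inverse on an open set, show that it is differentiable, or compute its Jacobian. The matrix $\DDelta$ in the ACM comes from solving a linear equation. Second, the root is located relative to $\tilde\pphi$ instead of $\pphi^*$. Consistency, the rate, and the limiting distribution, which are separate theorems in the estimating-equation approach, are then all contained in Equation \ref{eq:close}. No iteration, shrinking sequence of neighborhoods, or selection theorem is involved, and the same lines handle a sample-size-dependent expectation (Remark \ref{rmk:n}).

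Some limitations are shared with the original proposition. The result is local, so ruling out distant solutions requires an identification argument for the model at hand. The joint normality in Equation \ref{eq:clt} must be verified for each initial estimator. Finally, Remark \ref{rmk:approx} states what numerical accuracy suffices, but not how many iterations a stochastic approximation algorithm needs to reach it.

\begin{thebibliography}{}

\bibitem[Ekeland(2011)]{Ekeland2011}
Ekeland, I. (2011). An inverse function theorem in Fr\'echet spaces. \emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire, 28}, 91--105.

\bibitem[Gourieroux et~al.(1993)]{Gourieroux1993}
Gourieroux, C., Monfort, A., \& Renault, E. (1993). Indirect inference. \emph{Journal of Applied Econometrics, 8}, S85--S118.

\bibitem[Jacod and S{\o}rensen(2018)]{JacodSorensen2018}
Jacod, J., \& S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Statistical Inference for Stochastic Processes, 21}, 415--434.

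\bibitem[Kuchibhotla(2018)]{Kuchibhotla2018}
Kuchibhotla, A. K. (2018). \emph{Deterministic inequalities for smooth M-estimators}. arXiv:1809.05172.

\bibitem[Leung and Wang(1998)]{LeungWang1998}
Leung, D. H.-Y., \& Wang, Y.-G. (1998). Bias reduction using stochastic approximation. \emph{Australian \& New Zealand Journal of Statistics, 40}, 43--52.

\bibitem[Liu et~al.(2026a)]{Liu2026a}
Liu, Y., Luo, X., Dong, J., Sung, Y., Hu, Y., Liu, H., \& Bauer, D. J. (2026a). \emph{Two-stage estimation of latent variable regression models: A general, root-$N$ consistent solution}. arXiv:2601.17618, January 2026 version.

\bibitem[Liu et~al.(2026b)]{Liu2026b}
Liu, Y., Luo, X., Dong, J., Sung, Y., Hu, Y., Liu, H., \& Bauer, D. J. (2026b). \emph{Indirect inference with factor score regression}. arXiv:2601.17618, revised version.

\bibitem[Pakes and Pollard(1989)]{PakesPollard1989}
Pakes, A., \& Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica, 57}, 1027--1057.

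\bibitem[Phillips(2012)]{Phillips2012}
Phillips, P. C. B. (2012). Folklore theorems, implicit maps, and indirect inference. \emph{Econometrica, 80}, 425--454.

\bibitem[Rudin(1976)]{Rudin1976}
Rudin, W. (1976). \emph{Principles of mathematical analysis} (3rd ed.). McGraw-Hill.

\bibitem[Skrondal and Laake(2001)]{SkrondalLaake2001}
Skrondal, A., \& Laake, P. (2001). Regression among factor scores. \emph{Psychometrika, 66}, 563--575.

\bibitem[Spivak(1965)]{Spivak1965}
Spivak, M. (1965). \emph{Calculus on manifolds}. W. A. Benjamin.

\bibitem[Yuan and Jennrich(1998)]{YuanJennrich1998}
Yuan, K.-H., \& Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis, 65}, 245--260.

\end{thebibliography}
\end{document}
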